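# Dimension-Free Convergence Time from Robustness in Banded Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a primitive row stochastic matrix, and let $\kappa$ be the largest diagonal entry of the Gramian of its projected dynamics. This is the steady state variance of the least robust node. We ask when $\kappa$ alone, without the network dimension, limits the convergence time. If linked nodes have labels at most $w$ apart, we prove that the convergence time is $O(\kappa^{3w-1})$, with a constant that depends only on $w$. If $A$ is also doubly stochastic, the convergence time is $O(\kappa^{2w})$ and the number of nodes is $O(\kappa^{2w-1})$. For every fixed $w$ we construct doubly stochastic networks that attain both of these orders. For symmetric or normal networks, in contrast, the convergence time is $O(\kappa^2)$ at every fixed $w$.

## I. Introduction

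This paper asks how slowly a consensus network can converge when every one of its nodes is robust to noise. Sarkar, Roozbehani and Dahleh [1] measure robustness through the Gramian $P$ of a stable projection of the network. They bound the convergence time by $O(n\|P\|_2)$, where $n$ is the number of nodes. If robustness is measured node by node, some dependence on $n$ is unavoidable: a three-dimensional torus has bounded variance at every node and converges arbitrarily slowly. On a symmetric line, however, the convergence time is of the order of the squared variance. We determine what becomes of this relation on one-dimensional topologies when the weights are directed and vary from node to node.

Noise in consensus networks is best understood under symmetry. For translation invariant feedback in one dimension, the variance per node grows linearly in $n$ [2]. For reversible networks it is governed by effective resistances [3] and hitting times [4], and [4] asks what can be said without reversibility. Resistance bounds for directed networks appear in [5], where the lower bounds assume that the network matrix commutes with its time reversal. Direction is known to matter: a look-ahead string behind a noiseless leader has variance of order $\sqrt n$ [6].

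Convergence times have a large literature of their own [7]. The general spectral bounds for non-reversible chains in [8], [9] contain the number of states, and the classical bound for reversible chains contains the smallest invariant probability. We know of no earlier bound for directed networks in terms of node variances and bandwidth alone.

Our main contribution is such a bound. For doubly stochastic networks of bandwidth $w$ and node variances at most $\kappa$, the largest convergence time is $\Theta(\kappa^{2w})$ as $\kappa\to\infty$. The largest size is $\Theta(\kappa^{2w-1})$. Thus averaging on a line with two neighbors on each side can have variance of order $n^{1/3}$ at the worst node, and no doubly stochastic weights do better. For general row stochastic networks we obtain the exponent $3w-1$, which we show to be sharp only for $w=1$. The proof is an induction on $w$ that deletes one node from every cross-section of the network.

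Section II fixes notation and Section III describes the model. Section IV contains the upper bounds, and Section V shows their tightness. Section VI concludes. The longer proofs are in the Appendix.

## II. Mathematical Notation

**Matrix Theory:** $\mathbf 1$ is the all-ones vector and $Q=I-\mathbf 1\mathbf 1^T/n$. The spectral radius is $\rho(\cdot)$, and $\|A\|_\infty$ is the largest absolute row sum. Row $y$ of $A^k$ is $A^k(y,\cdot)$.

**Order Notation:** The letters $c,C$ denote positive constants that depend only on $w$ and may change from line to line. The same applies to the constants in $O(\cdot)$ and $\Theta(\cdot)$.

**Markov Chains:** A nonnegative matrix $B$ on a finite set $V$, with row sums at most $1$, defines a walk $X_k$ that dies with the missing probability. If $\rho(B)<1$, we put $G=\sum_{k\ge0}B^k$, so that $G(y,U)=\sum_{z\in U}G(y,z)$ is the expected time spent in $U$ from $y$. For $S\subseteq V$, the matrices $B_S$ and $G_S$ refer to the walk with $S$ deleted, that is, killed on reaching $S$. We set $G_S(y,\cdot)=0$ for $y\in S$. A maximum over an empty set is $0$.

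## III. Preliminaries

We use the model of [1].

**Assumption 1.** $A$ is an $n\times n$ primitive row stochastic matrix, with invariant distribution $\pi$.

**Definition 1.** The convergence time is $t_A=\min\{k:\|A^k-\mathbf 1\pi^T\|_\infty<1/2\}$.

The projected network is $x(k+1)=QAx(k)+\omega(k)$. It is stable, $(QA)^k=QA^k$ for $k\ge1$, and its Gramian is
$$P(QA)=I+\sum_{k\ge1}QA^k(A^k)^TQ .$$

**Definition 2.** The nodal robustness measure is $\kappa(A)=\max_i[P(QA)]_{ii}$.

When $\omega$ is white noise with identity covariance, $\kappa(A)$ is the largest steady state variance of a node. It is at least $1$, and it lies between $\operatorname{trace}(P(QA))/n$ and $\|P(QA)\|_2$. The vector $A^k(y,\cdot)-\pi^T$ is row $y$ of $QA^k$ minus a convex combination of the rows. Minkowski's inequality therefore gives
$$\sum_{k\ge0}\|A^k(y,\cdot)-\pi^T\|_2^2\le4\kappa(A).\tag{1}$$

**Definition 3.** $A$ has bandwidth $w$ if $A_{ij}=0$ whenever $|i-j|>w$.

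After a suitable labeling, this covers lines and rings with bounded interaction range, and grids with a bounded number of rows.

## IV. Convergence Time from Robustness Alone

We first bound $t_A$ by a time scale built from $\kappa(A)$ and $\pi$. We then bound this time scale by viewing it as the lifetime of a killed walk.

### A. Replacing the Dimension

**Proposition 1.** Under Assumption 1, $t_A\le771\,\kappa(A)/\|\pi\|_2^2$.

*Proof.* Write $\kappa=\kappa(A)$ and $T=\lceil256\kappa/\|\pi\|_2^2\rceil$. Let $N$ count the times $k<T$ at which two independent walks occupy the same node. For any starting nodes, equal or not, (1) gives
$$\big|\mathbb EN-T\|\pi\|_2^2\big|\le4\|\pi\|_2\sqrt{\kappa T}+4\kappa\le\tfrac13T\|\pi\|_2^2 .$$
By the Markov property at the first meeting, the walks meet before $T$ with probability at least $(2/3)/(4/3)=1/2$. Let them move together after meeting. They are still apart at time $3T$ with probability at most $1/8$, so $\|A^{3T}-\mathbf 1\pi^T\|_\infty\le1/4$. ∎

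### B. Layered Chains

**Definition 4.** A *chain of width $w$* is a matrix $B$ as in Section II, with $\rho(B)<1$, together with a map $\ell:V\to\mathbb Z$. Each *layer* $\ell^{-1}(i)$ has at most $w$ states, and $B_{yz}=0$ whenever $d(y,z):=|\ell(y)-\ell(z)|>1$. The chain is *balanced* if its column sums are also at most $1$. Its *energy* is $\max_y\sum_{k\ge0}\|B^k(y,\cdot)\|_2^2$.

An interval $J=[a,b]$ has length $b-a$, and also denotes the set of states in its layers. Let $T_i$ be the first time $k\ge0$ at which the walk is in layer $i$. Put
$$p^+(J)=\max_{\ell(y)=a}\mathbb P_y(T_b<\infty),\quad p^-(J)=\max_{\ell(y)=b}\mathbb P_y(T_a<\infty),\quad \phi(J)=p^+(J)p^-(J).$$
These quantities are submultiplicative under concatenation of intervals.

A *transversal* is a set $S$ that meets every nonempty layer. The chain $B_S$ then has width $w-1$ and no more energy than $B$. It is balanced if $B$ is.

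**Definition 5.** Let $\tau_i=\max_{\ell(y)=i}G(y,V)$. For an integer $L\ge1$, a chain is *$L$-short* if the sum of $\tau_i$ over any $L$ consecutive layers is at most $L^2/16$.

**Assumption 2.** $B$ has width $w$ and energy at most $\kappa$, where $\kappa\ge1$. For every transversal $S$, the chain $B_S$ is $L$-short.

The next result says that a long interval cannot be crossed easily in both directions.

**Proposition 2.** Under Assumption 2 there is an integer $R_0$, with $10L\le R_0\le C\kappa L$, such that every interval $J$ of length $r\ge R_0$ satisfies
$$\phi(J)\le1/4,\qquad \max_yG(y,J)\le48w\kappa r .$$

**Proposition 3.** Let $B$ have width $w\ge0$ and energy at most $\kappa$, where $\kappa\ge1$.

(a) $G(y,V)\le C\kappa^{3w}$ for all $y$. Hence $B$ is $L$-short for every $L\ge16C\kappa^{3w}$.

(b) If $B$ is balanced, it is $L$-short for every $L\ge C\kappa^{2w}$.

Both propositions are proved in the Appendix.

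### C. The Dimension-Free Bound

**Theorem 1.** Let $A$ satisfy Assumption 1 and have bandwidth $w\ge1$. Then
$$t_A\le C\,\kappa(A)^{3w-1}.$$
If $A$ is also doubly stochastic, then
$$t_A\le C\,\kappa(A)^{2w},\qquad n\le C\,\kappa(A)^{2w-1}.$$

*Proof.* Put $\kappa=\kappa(A)$, $t=\kappa/\|\pi\|_2^2$, $B=(1-1/t)A$ and $\ell(i)=\lceil i/w\rceil$. Then $B$ has width $w$, and $G(y,V)=t$ for all $y$. By (1), its energy is at most $(2\sqrt\kappa+\|\pi\|_2\sqrt t)^2=9\kappa$.

Apply Proposition 3 at width $w-1$. It gives Assumption 2, with $9\kappa$ in place of $\kappa$, for some $L\le C\kappa^{3w-3}$. In the doubly stochastic case we may take $L\le C\kappa^{2w-2}$. With $R=2R_0$, every interval of length $R$ has $\phi\le1/16$.

Let $a_j=1+jR$, and take the least $j\ge0$ with $p^+([a_j,a_{j+1}])\le1/4$. Layer $a_j$ contains a state $x$. Also $p^-([a_{j-1},a_j])\le1/4$. For $j=0$ this holds because layer $a_{-1}$ is empty, and otherwise it follows from minimality and $\phi\le1/16$.

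The walk from $x$ therefore leaves $J=[a_{j-1},a_{j+1}]$ with probability at most $1/2$. So $t\le G(x,J)+t/2$, and Proposition 2 gives $t\le C\kappa R\le C\kappa^2L$. Proposition 1 now bounds $t_A$. In the doubly stochastic case $t=n\kappa$, which also bounds $n$. ∎

## V. Examples

### A. Normal Networks

Suppose that $A$ is normal and has bandwidth $w$. Then $A$ is doubly stochastic and $P(QA)\succeq(I-AA^T)^+$, where $+$ denotes the pseudoinverse. The vector $v_i=i-(n+1)/2$ is orthogonal to $\mathbf 1$ and satisfies
$$v^T(I-AA^T)v\le2w^2n,\qquad\|v\|_2^2=n(n^2-1)/12.$$
Hence $n\kappa(A)\ge(n^2-1)/(24w^2)$, and Proposition 1 gives $t_A\le C\kappa(A)^2$. For normal networks, a larger bandwidth changes only the constant.

### B. Tightness of Bounds

**Theorem 2.** For every $w\ge1$ and every sufficiently large $\kappa$, there is a primitive doubly stochastic matrix $A$ of bandwidth $w$ with
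$$\kappa(A)\le\kappa,\qquad t_A\ge c\,\kappa^{2w},\qquad n\ge c\,\kappa^{2w-1}.$$
Its nonzero entries are all at least $4^{-w}$.

For $w=1$, take the symmetric line on $K$ nodes with link weights $1/4$. Its cosine eigenvectors give $\kappa(A)=\Theta(K)$, and $t_A=\Theta(K^2)$. For $w\ge2$, fix a large integer $K$ and use the following components.

**Definition 6.** A *wire of level 1* with $M$ rounds is a directed path on $M$ nodes. For $1\le j\le w-2$ and $q=w-j$, a *wire of level $j+1$* with $M$ rounds is built as follows.

- It is a series of $qM$ stages, with single nodes before, between and after them.
- A stage is either one wire of level $j$ with $K^2$ rounds, or two such wires in parallel. The latter is a *fork*.
- The stages are grouped into $M$ rounds of $q$. Each round has exactly one fork, always in the same position.

When a flow is sent through a wire, forks in odd rounds divide it in proportions $\frac13,\frac23$. Forks in even rounds divide it in proportions $\frac12\pm\frac1{6\sqrt K}$.

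**The network.** Mark junctions $0,\dots,K$, which are not nodes. Join junctions $e-1$ and $e$ by two wires of level $w-1$, one in each direction and each carrying flow $1/2$. They have $K^2$ rounds if $e$ is odd and $K^2+\lceil K^{3/2}\rceil$ rounds if $e$ is even. At each junction, the last node of every arriving wire divides its flow equally among the first nodes of the departing wires.

For $y\ne z$, let $A_{yz}$ be the flow on the link $y\to z$, and complete each row on the diagonal. Flow is conserved and every node carries at most $1/2$. Thus $A$ is doubly stochastic, irreducible and has positive diagonal. A wire of level $j$ has $\Theta(K^{2j})$ nodes, so $n=\Theta(K^{2w-1})$.

**The bandwidth.** We draw $w+1-j$ wires of level $j$ side by side in columns, and call this a bundle. At level 1 each column has $w$ nodes.

At level $j+1$, the single nodes of the $q$ wires form columns of size $q$. Between consecutive such columns we insert a level $j$ bundle, which has $q+1$ wires. In stage $p$ of a round, its wires $p$ and $p+1$ form the fork of wire $p$, and the others serve the remaining wires in order.

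Label the nodes column by column. Links in a level 1 bundle span $w$ labels, and each new link spans $q$ or $q+1\le w$ labels. The top bundles have two wires, and we reverse the second. Placing these bundles in a row makes each junction link span at most $2$ labels. Hence $A$ has bandwidth $w$.

A level 1 wire is a discrete-time look-ahead string as in [6]. The use of two opposite lanes with rare switching comes from lifted chains [10], [11], where it serves to accelerate mixing. The role of the forks is to disperse arrival times, which keeps the variance small along a long wire. All wires in a bundle share one spare lane for their forks, and this is why each unit of bandwidth gains a factor $K^2$.

The Appendix shows that $\kappa(A)\le CK$ and $t_A\ge cK^{2w}$. Theorem 2 follows by taking $K$ to be a small multiple of $\kappa$.

## VI. Conclusions

On banded topologies, the variance of the least robust node limits the convergence time without reference to the dimension or the invariant distribution. For doubly stochastic weights the exact exponent is $2w$. For general row stochastic weights we have shown only that it lies between $2w$ and $3w-1$, and its value for $w\ge2$ remains open. We have not tracked the dependence of the constants on $w$. The proofs use nonnegative, time invariant weights and a variance bound at every node.

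## VII. Appendix

### A. Results on Layered Chains

We begin with two elementary facts.

**(F1)** A chain with $m$ states and energy at most $\kappa$ has $G(y,V)\le8m\kappa$.

Indeed, the survival probabilities $s_k$ are nonincreasing, and $\sum_k s_k^2\le m\kappa$ by Cauchy–Schwarz. So $s_k\le1/2$ at $k=\lfloor4m\kappa\rfloor$ from every start, and we iterate.

**(F2)** In an $L$-short chain, the walk from $y$ reaches distance $L$ with probability at most $1/4$. Also $G(y,\{z:d(y,z)\ge L\})\le L/8$.

To see this, let $i=\ell(y)$ and $p=\mathbb P_y(T_{i+L}<\infty)$. Then $\tau_{i+k}\ge p(L-k)$ for $0\le k<L$, so $p\le1/8$. The expected time in layers $\ge i+L$ is at most $\min_{0\le k<L}\tau_{i+k}\le L/16$. The left side is symmetric.

Assumption 2 is in force for the rest of this subsection.

**Proposition 4.** Let $U\subseteq[a+2L,b-2L]$ be nonempty, and let $S$ meet every layer of $[a,b]$. Let $S'$ be the transversal obtained by adding all states outside $[a,b]$. Then
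$$G_S(y,U)\le G_{S'}(y,U)+L/2\quad\text{for all }y.\tag{2}$$
In particular, $G_S(y,U)\le L$ when $y$ is at distance at least $L$ from $U$.

If the walk from an initial law $\nu$ visits each layer of $[a,b]$ with probability at least $1/4$, then $S$ can be chosen so that
$$G(y,U)\le4\,\nu G(U)+G_S(y,U)\quad\text{for all }y.\tag{3}$$

*Proof.* Let $H$ be the maximum of $G_S(\cdot,U)$ on layers $a+L$ and $b-L$. These layers separate $U$ from the outside of $[a,b]$. Hence
$$G_S(y,U)\le G_{S'}(y,U)+H\,\mathbb P_y(\text{the walk is outside }[a,b]\text{ before it hits }S).$$
On the two layers, (F2) gives $H\le L/8+H/4$. This proves (2), and (F2) then gives the bound for distant $y$.

By the Markov property at $T_i$, each layer $i$ of $[a,b]$ has a state with $G(\cdot,U)\le4\nu G(U)$. Take these states as $S$, and stop the walk on $S$. ∎

The next estimate plays the role that series resistance plays for reversible chains.

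**Proposition 5.** Let $J$ have length $r\ge5L$. If the walk from $x$ visits each layer of $J$ with probability at least $1/4$, then
$$\phi(J)\le\exp\!\Big(-\frac{c\,r^2}{L\,G(x,J)}\Big).$$

*Proof.* Consider first a subinterval $[a,b]$ with $b=a+5L$. Put
$$U=[a+2L,a+3L],\qquad\Gamma=8G(x,U)\ge2L,\qquad\delta=L/(16\Gamma).$$
By Proposition 4, $G(y,U)\le\Gamma$ on layer $a$. We claim that $\phi([a,b])<1-\delta$.

Suppose not. Put $u(z)=\mathbb P_z(T_b<\infty)$ and $v(z)=\mathbb P_z(T_a<\infty)$. Every layer of $[a,b]$ then has a state with $u\ge1-\delta$ and a state with $v\ge1-\delta$.

There is a layer $i\in[a+3L,b]$ on which $v\ge u-2\delta$ everywhere. Otherwise, choose in each of these layers a state with $1-v>2\delta$, and complete the choice to a transversal using the other layers. Start in layer $a+4L$ from a state with $1-v\le\delta$. By (F2), with probability at least $3/4$ the walk dies or hits a chosen state without leaving $[a+3L,b]$. This gives $\delta\ge\frac34\cdot2\delta$, which is false. Symmetrically, there is a layer $i'\in[a,a+2L]$ on which $u\ge v-2\delta$.

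Now start in layer $a$ from a state $y$ with $u(y)\ge1-\delta$. Let $\eta_1<\eta_2<\cdots$ be the alternating hitting times of layers $i,i',i,\dots$. Put $e_k=\mathbb E[u(X_{\eta_k});\eta_k<\infty]$ for odd $k$, and use $v$ in place of $u$ for even $k$. The Markov property gives $e_1=u(y)$ and $e_{k+1}\ge e_k-2\delta$.

Thus $\mathbb P(\eta_k<\infty)\ge1/2$ for $k=\lfloor1/(4\delta)\rfloor\ge3\Gamma/L$. Each passage spends at least $L$ steps in $U$, so $G(y,U)\ge3\Gamma/2$. This contradiction proves the claim.

The interval $J$ contains $m\ge r/(10L)$ consecutive such subintervals, with disjoint middle parts $U_j$. Multiply their bounds and use $\sum_j1/G(x,U_j)\ge m^2/G(x,J)$. ∎

*Proof of Proposition 2.* Let $R_0$ be the least integer $\ge10L$ such that $\phi\le1/4$ on all intervals of that length. It exists because $V$ is finite.

Let $J=[a,a+r]$ with $r\ge R_0$, and start in $J$. By (F1), the expected time before the walk dies or reaches layer $a-r$ or $a+2r$ is at most $24w\kappa r$. It reaches one of these layers and then returns to $J$ with probability at most $1/4+1/4$. Hence $G(y,J)\le48w\kappa r$ for all $y$.

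If $R_0>10L$, some interval of length $R_0-1$ has $\phi>1/4$. Proposition 5 applies to it, with $x$ a state attaining $p^+$. This gives $R_0^2\le CL\kappa R_0$. ∎

The last result of this subsection treats a walk that moves in one direction. Its crossing time is concentrated, and concentration costs energy.

**Proposition 6.** There is $\varepsilon=\varepsilon(w)\in(0,1/2]$ with the following property. Let $I$ be an interval of layers $\ge\ell(x)$, each visited from $x$ with probability at least $1/4$. Let $R\ge2L$ be an integer such that $\phi\le\varepsilon/4$ on all subintervals of $I$ of length $R$. Assume one of the following:

(i) $G_S(y,V)\le L$ for all transversals $S$ and all $y$;

(ii) $G(x,z)\le R/L$ for all $z\in I$.

Let $U_j$ be consecutive disjoint blocks of $R$ layers in $I$, and let $M=\max_jG(x,U_j)$. Then
$$\sum_jG(x,U_j)^2\le C(\kappa R+M)^2 .$$

*Proof.* **Step 1: reduction.** The probability $\mathbb P_x(T_i<\infty)$ is nonincreasing on $I$. Split $I$ into at most $1+2/\varepsilon$ intervals, on each of which its minimum is at least $1-\varepsilon$ times its maximum. Discard the blocks that straddle two pieces, and the first two and last two blocks within each piece. These contribute at most $CM^2/\varepsilon$. It remains to treat one piece.

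Renumber so that $U_j=[jR,(j+1)R-1]$ and the retained blocks are $U_1,\dots,U_m$. Let $U$ be their union, and put $b=(m+2)R$. Start the walk from the law $\nu$ of $X_{T_0}$ given $T_0<\infty$. Write
$$g=\nu G,\qquad G_j=g(U_j),\qquad\sigma^2=\sum_{j=1}^mG_j^2 .$$
Then $g\le4G(x,\cdot)$ everywhere and $g\ge G(x,\cdot)$ on $U$. Also $p:=\mathbb P(T_b<\infty)\ge1-\varepsilon$, so $G_j\ge R/2\ge L$ for $1\le j\le m$. Every subinterval of $I$ of length $R$ has $p^+\ge1/4$, and hence $p^-\le\varepsilon$.

**Step 2: local moments.** For every $S$ meeting all layers of $[0,b]$, and $1\le j\le m$,
$$\sum_{y\in U_j}g(y)\,G_S(y,U)\le CG_j^2.\tag{4}$$
Under (i) this follows at once from (2). Under (ii), combine (2) with $g(y)\le4R/L$ and $\sum_{y\in U_j}G_{S'}(y,V)\le wRL$. The last bound holds because $B_{S'}$ is $L$-short.

Let $O_j$ be the total time spent in $U_j$. By (3) and (4),
$$\mathbb EO_j^2\le2\sum_{y\in U_j}g(y)G(y,U_j)\le C_1G_j^2,\tag{5}$$
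where $C_1\ge1$ does not depend on $\varepsilon$. We fix $\varepsilon=1/(36C_1)$. Proposition 4 also gives $G(y,U_j)\le5G_j$ when $y$ is at distance at least $L$ from $U_j$.

**Step 3: the crossing time.** Let $Y_j$ be the time spent in $U_j$ before $T_b$, and let $Y=\sum_{j=1}^mY_j$. Write $\hat{\mathbb E}$ for expectation given $T_b<\infty$. For $\ell(y)\le b$, put
$$u(y)=\mathbb P_y(T_b<\infty),\qquad f_j(y)=\mathbb E_y\Big[\sum_{j<i\le m}Y_i;\,T_b<\infty\Big],\qquad\mu_j=\sum_{j<i\le m}\hat{\mathbb E}Y_i .$$
For each layer $l\in[0,b]$,
$$\mathbb E\big[(f_j-\mu_ju)(X_{T_l});\,T_l<\infty\big]\le\nu f_j-\mu_jp=0 .$$
So the set $S$ of states in $[0,b]$ with $f_j\le\mu_ju$ meets every layer of $[0,b]$. It contains all of layer $b$. Stopping on $S$ gives
$$f_j(y)\le\mu_ju(y)+G_S(y,U).\tag{6}$$

Now $Y^2$ is at most twice the number of pairs $k\le k'<T_b$ with $X_k,X_{k'}\in U$. We bound the expected number of pairs with $X_k\in U_j$ and $X_{k'}\in U_i$, on the event $T_b<\infty$.

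- All $i>j$ together contribute at most $p\,\mu_j\hat{\mathbb E}Y_j+CG_j^2$, by (6) and (4).
- Each $i$ with $j-2\le i\le j$ contributes at most $C_1G_iG_j$, by (5).
- Each $i\le j-3$ contributes at most $5\varepsilon^{j-i-2}G_iG_j$, because the walk must first return to layer $(i+2)R$.

Since $2\sum_j\mu_j\hat{\mathbb E}Y_j\le(\hat{\mathbb E}Y)^2$, the conditional variance of $Y$ is at most $C\sigma^2$.

With probability at least $1-2\varepsilon$, the walk reaches layer $b$ and never visits layer $-R$. On this event, $T_b-Y$ is at most the time spent in $U_{-1}\cup U_0\cup U_{m+1}$, whose mean is at most $12M$. By the inequalities of Markov and Chebyshev, there is a fixed interval $\Delta$ of length at most $C(\sigma+M)$ with $\mathbb P(T_b\in\Delta)\ge1-4\varepsilon$.

**Step 4: energy.** Call $(k,z)$ *timely* if $\mathbb P_z(k+T_b\in\Delta)>1/2$. Two events of probability above $1/2$ intersect, so each $z$ is timely for at most $C(\sigma+M)$ values of $k$.

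An untimely visit before $T_b$ has probability at most $8\varepsilon$, as we see by stopping at the first one. A return to $U$ after $T_b$ has probability at most $\varepsilon$. By (5) and Cauchy–Schwarz, the expected number of timely visits to $U_j$ is at least
$$G_j-\sqrt{9\varepsilon C_1}\,G_j=G_j/2 .$$
There are at most $CR(\sigma+M)$ timely pairs with $z\in U_j$. A second use of Cauchy–Schwarz gives
$$\kappa\ge\sum_{k,z}\mathbb P(X_k=z)^2\ge\frac{c\,\sigma^2}{R(\sigma+M)} .$$
Thus $\sigma\le C(\kappa R+M)$. ∎

### B. Proof of Proposition 3

We use induction on $w$. For $w=0$ the chain is empty.

**Part (a).** By induction, Assumption 2 and condition (i) hold for some $L\le C\kappa^{3w-3}$. Let $R$ be a constant multiple of $R_0$ such that $\phi\le\varepsilon/4$ on intervals of length $R$. Let $x$ maximize $G(x,V)$. Let $I$ consist of the layers $\ge\ell(x)$ that are visited from $x$ with probability at least $1/4$.

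Cut $I$ into blocks of $R$ layers and a shorter remainder. Each block satisfies $R/4\le G(x,U_j)\le C\kappa R$, and the remainder contributes at most $C\kappa R$. Proposition 6 therefore gives $G(x,I)\le C\kappa^2R$.

The expected time to the right of $I$ is at most $G(x,V)/4$. The left side is symmetric. Hence $G(x,V)\le C\kappa^2R\le C\kappa^{3w}$.

**Part (b): a pointwise bound.** By induction, Assumption 2 holds for some $L\le C\kappa^{2w-2}$. Put
$$\Lambda=\max_{y,z}\,(1+d(y,z))\,G(y,z).$$
We claim that $\Lambda\le C\kappa^2L$. Let $(x,z)$ attain the maximum, and put $s=G(x,z)$. By symmetry, assume $\ell(x)=0$ and $\ell(z)=d\ge0$.

Since $B$ is balanced, $B^T$ is also a chain. Its walk from $z$ to $x$ passes through each layer of $[0,d]$. Each of these layers therefore has a state $y$ with $G(x,y)\ge s$. Consequently
$$\Lambda=(1+d)s\le G(x,[0,d])\le48w\kappa\max(d,R_0).$$
This proves the claim if $d\le R_0$. Otherwise it shows that $s\le48w\kappa$.

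In the latter case, let $I$ consist of the layers between $d/4$ and $3d/4$. The definition of $\Lambda$ gives $G(x,y)\le4s$ and $G(y,z)\le4s$ for $y\in I$. The second bound implies $\mathbb P_x(T_i<\infty)\ge1/4$ on $I$. The first then implies $s\ge1/(16w)$.

Take $R=\lceil C_2sL\rceil$ with $C_2$ a large constant. Then $R\ge5L$ and condition (ii) holds. Proposition 5 gives $\phi\le\varepsilon/4$ on subintervals of $I$ of length $R$.

Let $m\ge0$ be the number of full blocks of $R$ layers in $I$. Each satisfies $sR\le G(x,U_j)\le C\kappa R$, so Proposition 6 gives $ms^2\le C\kappa^2$. Since $d\le C(m+1)R$,
$$\Lambda\le C(m+1)s^2L\le C\kappa^2L .$$

**Part (b): summation.** Summing the pointwise bound along a row would lose a logarithm. We avoid this by summing across layers, where $G$ has rank at most $w$.

Let $r=\lceil2w\Lambda\rceil$. A given layer at distance $r$ is reached with probability at most $1/2$. Hence $G(y,z)\le2^{1-\lfloor d(y,z)/r\rfloor}$ whenever $d(y,z)\ge r$.

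Let $J$ consist of $L'\ge r$ consecutive layers. In the sum $\sum_{y\in J}\sum_zG(y,z)$, the pairs with $d(y,z)=0$ or $d(y,z)\ge r$ contribute at most $C\Lambda L'$. Among the other pairs, it suffices by symmetry to treat those with $\ell(y)<\ell(z)$. Divide $G(y,z)$ equally among the $d(y,z)$ layers $i$ with $\ell(y)<i\le\ell(z)$. At most $2L'$ layers receive a share.

Fix such a layer $i$. For $\ell(y)<i\le\ell(z)$, the entry $G(y,z)$ is a sum over the states $o$ of layer $i$ of products $\alpha(y)\gamma(z)$, where
$$\alpha(y)=\mathbb P_y(T_i<\infty,\ X_{T_i}=o),\qquad\gamma(z)=G(o,z).$$
Fix $o$, and write $j=i-\ell(y)$ and $k=\ell(z)-i+1$. Then $\alpha(y)\gamma(z)\le\Lambda/(j+k)$ and $d(y,z)\ge\sqrt{jk}$.

Let $\bar\alpha,\bar\gamma$ be the maxima of $\alpha,\gamma$ over these ranges. We may assume that they are positive. With $\lambda=\Lambda/(\bar\alpha\bar\gamma)$,
$$\alpha(y)\le\bar\alpha\min(1,\lambda/j),\qquad\gamma(z)\le\bar\gamma\min(1,\lambda/k).$$
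It follows that
$$\sum_{y,z}\frac{\alpha(y)\gamma(z)}{d(y,z)}\le\bar\alpha\bar\gamma\Big(w\sum_{j\ge1}\frac{\min(1,\lambda/j)}{\sqrt j}\Big)^2\le16w^2\Lambda .$$
Thus $\sum_{y\in J}G(y,V)\le C\Lambda L'$. The chain is $L'$-short once $L'$ exceeds a constant multiple of $\Lambda$, and $\Lambda\le C\kappa^{2w}$. ∎

### C. Proof of Theorem 2

We estimate $\ell^2$ norms in time by Parseval's identity, and need one calculus estimate. For $a=\Theta(1)$, $\beta=\Theta(K^{-1/2})$ and $p\in\{1,2\}$, let
$$\psi_p(\xi)=|\sin a\xi|^p+\sin^2\beta\xi+\xi^2/K^2 .$$
Then, for $s>0$,
$$\operatorname{Leb}\{\psi_p\le s\}\le Cs^{1/p}(1+Ks),\qquad\psi_p(\xi)\ge c\min(|\xi|^p,1/K).\tag{7}$$
For the first bound, the last two terms confine $\xi$ to $O(1+\sqrt{Ks})$ intervals of length $O(\sqrt{Ks})$. In each of them, the first term leaves a set of measure $O(s^{1/p}(1+\sqrt{Ks}))$. For the second bound, use the three terms in turn on $|\xi|\le1/a$, on $1/a\le|\xi|\le1/\beta$, and on $|\xi|\ge1/\beta$.

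**Proposition 7.** Consider a wire of any level in the network, with $N$ nodes and flow $F$. Let $T$ be the time taken to pass through it, and put $h(\theta)=\mathbb Ee^{-\mathrm i\theta T}$ for $|\theta|\le\pi$. Then
$$\mathbb ET=N/F,\qquad\operatorname{Var}T\le CN^2/K^2,\qquad|h(\theta)|\le(1+c\theta^2N^2/K^2)^{-1}.$$
The walk killed on leaving the wire has energy at most $CK$.

*Proof.* A node carrying flow $F'$ is visited with probability $F'/F$. It holds the walk for a geometric time of mean $1/F'$. This gives $\mathbb ET$. All flows lie in $[c,1/2]$, so from any start the expected time at a node before leaving the wire is at most $C$. The variance bound, once proved, implies
$$|h(\theta)-e^{-\mathrm i\theta\mathbb ET}|\le C\theta^2N^2/K^2.\tag{8}$$

At level 1, $T$ is a sum of $N=\Theta(K^2)$ independent geometric variables. Each has a transform of squared modulus at most $(1+c\theta^2)^{-1}$. This gives the bounds on the variance and on $h$. By Parseval, the $r$th node visited contributes at most $C/\sqrt r$ to the energy. These contributions sum to at most $CK$.

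At a higher level, let the subwires have $N'$ nodes, so that $N=\Theta(K^2N')$. Put $\xi=\theta N'$. There are $O(K^2)$ independent stage and holding times, each with second moment $O(N'^2)$. This proves the variance bound.

Let $h_f$ be the transform of a fork, and let $D$ be the difference between the means of its branches. By induction and (8),
$$|h_f|\le(1+c\xi^2/K^2)^{-1},\qquad|h_f|\le1-c\sin^2(\theta D/2)+C\xi^2/K^2 .$$
For $|\xi|\le K$, a convex combination of these bounds gives
$$|h_f|\le\exp\big(-c\sin^2(\theta D/2)-c\xi^2/K^2\big).$$
In odd rounds $D=\Theta(N')$, and in even rounds $D=\Theta(N'/\sqrt K)$. The transform of two consecutive rounds therefore has modulus at most $e^{-c\psi_2(\xi)}$ for $|\xi|\le K$. It has modulus at most $(1+c\xi^2/K^2)^{-1}$ throughout.

We need $|h|\le(1+cK^2\xi^2)^{-1}$. For $|\xi|\le K$, (7) gives $|h|\le\exp(-c\min(K^2\xi^2,K))$. This suffices because $K^2\xi^2\le K^4$. For $|\xi|>K$, use $(1+y)^m\ge1+\binom m2y^2$ with $y=c\xi^2/K^2$ and $m=\lfloor K^2/2\rfloor$.

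For the energy, start anywhere in the wire. The current round and the next two contain $O(1)$ subwires and single nodes. Each contributes at most $CK$, since a random entry time cannot increase an $\ell^2$ norm.

After $r\ge1$ complete pairs of rounds, Parseval and (7) bound the squared $\ell^2$ norm of the law of the elapsed time by
$$\frac C{N'}\Big[\int_{|\xi|\le K}e^{-cr\psi_2}\,d\xi+\int_{|\xi|>K}\Big(1+\frac{c\xi^2}{K^2}\Big)^{-2r}d\xi\Big]\le\frac C{N'}\big(r^{-1/2}+Kr^{-3/2}\big).$$
The next pair of rounds has $O(N')$ nodes, each with bounded expected occupation. By Young's inequality it contributes at most $C(r^{-1/2}+Kr^{-3/2})$. Summing over $r\le K^2$ gives $CK$. ∎

**The bound $\kappa(A)\le CK$.** By convexity, it suffices to show for all nodes $x,y$ that
$$\Sigma:=\sum_{k\ge0}\|A^k(x,\cdot)-A^k(y,\cdot)\|_2^2\le CK .$$
Let $N$ be the size of the shorter top-level wires, and now put $\xi=\theta N$. The two wires between junctions $e-1$ and $e$ have the same transform $h_e$ and mean $m_e$. These depend only on the parity of $e$, and $m_2-m_1=\Theta(N/\sqrt K)$.

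Consider the probability that the walk from $x$ enters a given wire leaving junction $i$ at time $k\ge1$, minus the same probability for $y$. This difference decays exponentially in $k$. Its Fourier transform $v_i(\theta)$ satisfies
$$d_iv_i=f_i+h_iv_{i-1}+h_{i+1}v_{i+1}.\tag{9}$$
Here $d_i\in\{1,2\}$ is the number of departing wires, and absent terms are omitted. The source $f$ records the exits from the two initial wires. Thus $\|f\|_1\le2$ and $|\sum_if_i|\le C|\xi|$.

For a top-level wire entered at time $0$, transform the occupation probabilities of each node up to the exit, and sum the squared moduli over the nodes. Let $\chi(\theta)$ be the total over the four kinds of wire, given by parity and direction. Then $\chi\le CN$, and $\int\chi\,d\theta\le CK$ by Proposition 7. The initial wires contribute at most $CK$ to $\Sigma$, so
$$\Sigma\le CK+C\int_{-\pi}^{\pi}\|v\|_2^2\,\chi\,d\theta.\tag{10}$$
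Multiplying (9) by $\bar v_i$ and summing gives
$$\sum_i\bar v_if_i=\sum_{e=1}^K\Big[h_e|v_e-v_{e-1}|^2+(1-h_e)\big(|v_e|^2+|v_{e-1}|^2\big)\Big].\tag{11}$$

*High frequencies.* If $|\xi|>K$, then $|h_e|\le1-c$. Summing absolute values in (9) gives $\|v\|_1\le C$. These frequencies contribute at most $CK$ to (10).

*Middle frequencies.* Let $|\xi|\le K$. By changing the signs of some $v_i$ and $f_i$, we may replace each $h_e$ by $\pm h_e$ so that $\operatorname{Re}h_e\ge0$. Put
$$\zeta=2-h_1-h_2,\qquad\mathcal D=\sum_e|v_e-v_{e-1}|^2 .$$
The real part of (11) gives $\mathcal D\le4\|v\|_\infty$. In the second part of (11), each inner junction has coefficient $\zeta$. At the two ends the coefficient differs from $\zeta$ by a term $1-h_e$, and $|1-h_e|^2\le2\operatorname{Re}(1-h_e)\le2|\zeta|$. Hence
$$|\zeta|\,\|v\|_2^2\le6\|v\|_\infty+3|\zeta|^{1/2}\|v\|_\infty^2.\tag{12}$$

For any integer $1\le r\le K$, comparison with $r$ consecutive coordinates gives
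$$\|v\|_\infty^2\le2\|v\|_2^2/r+2r\mathcal D .$$
If $|\zeta|\ge144/K^2$, take $r=\lceil12|\zeta|^{-1/2}\rceil$ and insert (12). This yields $\|v\|_\infty\le C|\zeta|^{-1/2}$, and then $\|v\|_2^2\le C|\zeta|^{-3/2}$.

We next bound $\zeta$ from below. By (8), it lies within $C\xi^2/K^2$ of $\zeta_0=2-e^{\mathrm i\vartheta_1}-e^{\mathrm i\vartheta_2}$, for some $\vartheta_e\in[-\pi,\pi]$ with $\vartheta_e\equiv-\theta m_e\pmod\pi$. Its real and imaginary parts show that
$$|\zeta_0|\ge c\big(|\vartheta_1+\vartheta_2|+\vartheta_1^2+\vartheta_2^2\big).$$
Also $\operatorname{Re}\zeta\ge c\xi^2/K^2$ by Proposition 7. Together these give $|\zeta|\ge c\psi_1(\xi)$, with $a=(m_1+m_2)/N$ and $\beta=(m_2-m_1)/N$.

By (7), the frequencies with $|\zeta|\ge144/K^2$ contribute to (10) at most
$$C\sum_ss^{-3/2}\cdot s(1+Ks)\le CK,$$
where $s$ runs over the powers of two in $[K^{-2},8]$.

*Low frequencies.* If $|\zeta|<144/K^2$ and $K$ is large, (7) forces $|\xi|\le C/K^2$. No signs were changed in this range, and $1-h_e=\mathrm i\theta m_e+O(\xi^2)$. Summing (9) gives
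$$\sum_e(1-h_e)(v_{e-1}+v_e)=O(|\xi|).$$
For $\xi\ne0$ it follows that
$$\|v\|_\infty\le C\Big(1+\max_{i,j}|v_i-v_j|\Big)\le C\big(1+\sqrt{K\mathcal D}\big).$$
Since $\mathcal D\le4\|v\|_\infty$, we obtain $\|v\|_\infty\le CK$ and $\|v\|_2^2\le CK^3$. This range of $\xi$ has length $O(K^{-2})$, so it also contributes at most $CK$. Hence $\Sigma\le CK$.

**The bound $t_A\ge cK^{2w}$.** Start at the first node of the wire leaving junction $0$. The successive junctions form a reflected simple random walk. By Kolmogorov's inequality, with probability at least $0.9$ it stays below $K/4$ during its first $K^2/160$ moves.

Each move takes at least $N/w$ steps, because it passes through every column of a wire. For large $K$, the wires adjacent to junctions below $K/4$ hold at most a third of the nodes. For all $k\le K^2N/(160w)$ we therefore have
$$\|A^k-\mathbf 1\pi^T\|_\infty\ge2(0.9-1/3)>1/2 .$$
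Since $N=\Theta(K^{2w-2})$, this gives $t_A\ge cK^{2w}$. ∎
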